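# A Short Coupling Proof of the Robustness Guarantee for Human-Machine Partnerships

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of how much utility an AI agent loses when it misjudges the type of its user. Ghosh, Tschiatschek, Mahdavi and Singla (2019) bound this loss by the sum of a reward term and a transition term. Their bound is false as printed: it fails in an MDP with one state. Under the same hypotheses, we prove a corrected guarantee in which the reward term is multiplied by $2$ and the transition term by $\gamma/2$, where $\gamma$ is the discount factor. Neither constant can be lowered. The proof runs the two user types side by side and multiplies two probabilities. It needs no value functions, no simulation lemma and no lemma on transition kernels. We also recover the printed bound for exactly those ratios of its two terms at which it always holds.

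## 1 Introduction

An AI agent that works with a person has to plan from an estimate of that person's preferences and behavior. A driving assistant, for example, may be slightly wrong both about which routes its driver likes and about when she will take the wheel. The first error distorts the rewards that the assistant optimizes, and the second distorts the dynamics that it expects.

Ghosh et al. [1] model this situation by a family of MDPs indexed by the user's type. Their main guarantee, Theorem 2 of the arXiv version, bounds the loss from best responding to a nearby type. Their argument combines an induction over Bellman updates with a lemma that turns closeness of user policies into closeness of transition kernels. The proof of that lemma is deferred to [2].

In this paper, we replace both parts by one observation. Two coupled runs of the partnership can separate only if the two users act differently *and* that difference changes the next state. Smoothness bounds the probability of the first event, and influence bounds the conditional probability of the second. Coupling itself is a standard tool, and Section 4 discusses the closest earlier uses.

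The printed inequality cannot be proved in full generality, because it is missing a factor of two on its reward term. We prove the strongest true statement of the same form. Our contributions are as follows:

- We give a one-state counterexample to the printed inequality (Theorem 1).
- We give a three-paragraph proof of the corrected guarantee, with no added hypothesis and with a transition term less than half the printed one (Theorem 2).
- We derive the printed inequality under either of two explicit conditions (Corollary 3), and show that our constants and the first condition are sharp (Theorem 4).

## 2 The Problem Setup

We work in the setting of [1], where $\mathcal A^x$ is the user and $\mathcal A^y$ is the AI agent.

### 2.1 The model

The state set $S$ and the action sets are finite or countable. In the countable case, maxima over them are read as suprema. The model has the following ingredients:

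- a kernel $T^{x,y}(s'\mid s,a,b)$, where $a$ is the action of $\mathcal A^y$ and $b$ is the action of $\mathcal A^x$;
- for each type $\theta\in\Theta$, a user policy $\pi^x_\theta(b\mid s)$;
- for each type $\theta\in\Theta$, a reward function $R_\theta(s,a)\in[0,r_{\max}]$;
- a discount factor $\gamma\in[0,1)$ and an initial distribution $\mathcal D_0$.

### 2.2 Utility of agent $\mathcal A^y$

Let $\Pi$ be the set of stationary Markov policies of $\mathcal A^y$. A *run* of $\pi\in\Pi$ with type $\theta$ starts at $s_1\sim\mathcal D_0$. At each step $t$ it draws, in turn,

$$
a_t\sim\pi(\cdot\mid s_t),\qquad b_t\sim\pi^x_\theta(\cdot\mid s_t),\qquad s_{t+1}\sim T^{x,y}(\cdot\mid s_t,a_t,b_t). \tag{1}
$$

Averaging out $b_t$ gives the parametric MDP $\mathcal M(\theta)$ of [1]. The utility of $\pi$ is

$$
J_\theta(\pi)=\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}R_\theta(s_t,a_t)\Big],
$$

and a *best response* $\pi^*_\theta$ is any maximizer of $J_\theta$ over $\Pi$.

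Throughout, the true type is $\theta^{\rm test}\in\Theta$, and $\mathcal A^y$ best responds to an estimate $\hat\theta\in\Theta$ with $\|\theta^{\rm test}-\hat\theta\|_2\le\epsilon$. Its *loss* is

$$
L=J_{\theta^{\rm test}}(\pi^*_{\theta^{\rm test}})-J_{\theta^{\rm test}}(\pi^*_{\hat\theta}).
$$

## 3 Performance Analysis

The analysis answers three questions:

- **Q.1** Does the bound on $L$ in [1] hold as printed? (See Theorem 1 and Corollary 3.)
- **Q.2** What bound follows from the same hypotheses? (See Theorem 2.)
- **Q.3** Can its constants be improved? (See Theorem 4.)

### 3.1 Smoothness properties

We use the three parameters of [1]. The rewards are *$\alpha$-smooth* and the user's behavior is *$\beta$-smooth*, meaning that for all $\theta,\theta'\in\Theta$,

$$
\max_{s,a}|R_\theta(s,a)-R_{\theta'}(s,a)|\le\alpha\, r_{\max}\|\theta-\theta'\|_2, \tag{2}
$$

$$
\max_s \mathrm{KL}\big(\pi^x_\theta(\cdot\mid s);\pi^x_{\theta'}(\cdot\mid s)\big)\le\beta\,\|\theta-\theta'\|_2. \tag{3}
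$$

The user's *influence*, a notion due to [2], is

$$
\mathcal I_x=\max_{s,a,b,b'}\big\|T^{x,y}(\cdot\mid s,a,b)-T^{x,y}(\cdot\mid s,a,b')\big\|_1. \tag{4}
$$

This quantity can be as large as $2$, although [1] gives its range as $[0,1]$. Our upper bounds hold on the whole range, and our examples have $\mathcal I_x\le1$.

### 3.2 Guarantees

Define the reward term and the transition term by

$$
\Delta_R=\frac{\epsilon\,\alpha\, r_{\max}}{1-\gamma},\qquad
\Delta_T=\frac{\mathcal I_x\sqrt{2\beta\epsilon}\; r_{\max}}{(1-\gamma)^2}.
$$

In this notation, Theorem 2 of [1] asserts that

$$
L\le\Delta_R+\Delta_T. \tag{5}
$$

**Theorem 1.** *For every $\gamma\in[0,1)$ and $\epsilon\in(0,3/2]$, there is an instance with one state and unique best responses in which (2) and (3) hold but (5) fails.*

The instance is given in Appendix A. The gap in [1] lies in the last step of the proof. The lemma proved there compares one policy across two MDPs, whereas $L$ compares two policies in one MDP. Passing from the first comparison to the second incurs the error twice, but it is counted only once. Our main result is the corrected guarantee.

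**Theorem 2.** *In every instance satisfying (2) and (3), we have $L\le2\Delta_R+\frac\gamma2\Delta_T$. That is,*

$$
J_{\theta^{\rm test}}(\pi^*_{\hat\theta})\ \ge\ J_{\theta^{\rm test}}(\pi^*_{\theta^{\rm test}})-\frac{2\,\epsilon\,\alpha\, r_{\max}}{1-\gamma}-\frac{\gamma\,\mathcal I_x\sqrt{2\beta\epsilon}\; r_{\max}}{2(1-\gamma)^2}.
$$

The proof is in Appendix B and does not depend on any other result of this paper or of [1]. The saving on the transition term often pays for the extra reward term, and then we obtain the original statement.

**Corollary 3.** *Under (2) and (3), the printed inequality (5) holds in each of the following cases:*

*(i) $\Delta_R\le(1-\gamma/2)\,\Delta_T$. If $\beta\,\mathcal I_x>0$, this covers all sufficiently small $\epsilon$.*

*(ii) The values of $R_{\theta^{\rm test}}-R_{\hat\theta}$ lie in an interval of length $\epsilon\alpha r_{\max}$.*

The proof is in Appendix C. By case (ii), the theorem of [1] becomes true as printed if $\alpha$ is defined through the range (maximum minus minimum) of the reward difference. The next result shows that Theorem 2 is sharp at every ratio of the two terms.

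**Theorem 4.** *Fix $\gamma\in[0,1)$ and $\lambda>0$. There is a family of two-state instances satisfying (2) and (3), with discount factor $\gamma$ and $\Delta_R=\lambda\Delta_T>0$, along which $L/\Delta_T\to2\lambda+\gamma/2$.*

The construction is in Appendix D. Let $\lambda\to\infty$ and $\lambda\to0$ in Theorem 4. Together with Theorem 2, this shows that a bound $L\le c_R\Delta_R+c_T\Delta_T$ holds for all instances with discount factor $\gamma$ if and only if $c_R\ge2$ and $c_T\ge\gamma/2$.

Moreover, $2\lambda+\gamma/2>\lambda+1$ whenever $\lambda>1-\gamma/2$. So (5) has a counterexample at every ratio excluded by Corollary 3(i).

### 3.3 Guarantees for AdaptPool

The AdaptPool procedure of [1] stores best responses for a set $\Theta^{\rm train}\subseteq\Theta$. Given an inferred type $\theta_t\in\Theta$, it plays the policy of the nearest stored type $\hat\theta_t$. Corollary 3 of [1] is corrected as follows.

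**Corollary 5.** *Suppose that every type is within distance $\epsilon'$ of a stored type and that $\|\theta_t-\theta^{\rm test}\|_2\le\epsilon''$. Then $\pi^*_{\hat\theta_t}$ satisfies the bound of Theorem 2 with $\epsilon=\epsilon'+\epsilon''$.*

Indeed, $\|\hat\theta_t-\theta_t\|_2\le\epsilon'$, and the triangle inequality gives $\|\hat\theta_t-\theta^{\rm test}\|_2\le\epsilon$.

## 4 Related Work

**Simulation lemmas.** Bounds on the value of one policy in two similar MDPs are commonly traced to Kearns and Singh [3]. The version used in [1] is adapted from Even-Dar and Mansour [4]. The usual short proof, found in Jiang's notes [5] and reproduced in [6, Appendix A], subtracts two Bellman equations, centers the value function, applies Hölder's inequality and solves a recursion. Lobel and Parr [6] obtain a tight nonlinear bound by tracking the overlap of state distributions. They also record the standard doubling step for optimal policies, which is the last line of our proof. These results take a bound on the distance between the two kernels as their input, and in our setting such a bound is not among the hypotheses.

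**Influence in multi-agent MDPs.** Influence was introduced by Dimitrakakis et al. [2], and a variant is used by Radanovic et al. [7]. The missing kernel bound is an instance of Dobrushin's contraction inequality [8]. The shortest earlier route to Theorem 2 that we can assemble therefore has four steps: Pinsker's inequality, the contraction inequality, a simulation lemma, and the doubling step. That route yields the same constants as ours. We keep its first and last steps, and replace the two lemmas in the middle by a product of two probabilities and a union bound. The averaged kernels of $\mathcal M(\theta)$ are never formed.

**Coupling arguments.** Schulman et al. [9], extending Kakade and Langford [10], couple the actions of two nearby policies and then pass from total variation to KL divergence. We treat the two users in the same way. Johndrow and Mattingly [11] couple a Markov chain with an approximation of it. Zhu et al. [12, Appendix D.3] couple two MDP models under a common policy and sum the probabilities of a first disagreement, as our union bound does. In work on locality in multi-agent learning, Chakraborty et al. [13, Proposition 1] use a maximal coupling of actions to obtain a product of policy sensitivity and action influence. We do not claim these devices as new. Our contribution is to show that a single coupling of the two-agent runs proves the whole guarantee, and to determine its correct constants.

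## 5 Conclusions

We studied the loss of an AI agent that best responds to a slightly wrong user type. When the two types are run side by side, each of the three parameters of [1] is used exactly once, and the guarantee follows by summing a series. The optimal constants are $2$ on the reward term and $\gamma/2$ on the transition term. The printed bound fails in general, but holds under either condition of Corollary 3.

## A Proof of Theorem 1

*Proof.* Take one state, actions $\pm1$, types $\Theta=[-1,1]$, and rewards

$$
R_\theta(s,a)=r_{\max}\,\frac{1+\theta a}{2}.
$$

Let every user type act uniformly at random. Then (2) and (3) hold with $\alpha=1/2$ and $\beta=0$, and $\mathcal I_x=0$. For $\theta\ne0$, the unique best response always plays the sign of $\theta$.

Choose $\theta^{\rm test}=2\epsilon/3$ and $\hat\theta=-\epsilon/3$. The agent plays $-1$ instead of $+1$, and so loses $\theta^{\rm test}r_{\max}$ at every step. Hence

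$$
L=\frac{2}{3}\cdot\frac{\epsilon\, r_{\max}}{1-\gamma}\ >\ \frac12\cdot\frac{\epsilon\, r_{\max}}{1-\gamma}=\Delta_R+\Delta_T. \qquad\blacksquare
$$

The same instance also proves Theorem 1 of [1], which says that the best fixed policy can have arbitrarily large worst-case loss. The losses of any $\pi\in\Pi$ against the types $1$ and $-1$ add up to $r_{\max}/(1-\gamma)$. One of them is therefore at least half this amount, which is unbounded as $\gamma\to1$.

## B Proof of Theorem 2

### B.1 Two standard facts

Let $p$ and $q$ be distributions on a countable set, and put $d=\frac12\|p-q\|_1$.

- **Pinsker's inequality** [14, Lemma 2.5]. We have $d\le\sqrt{\mathrm{KL}(p;q)/2}$.
- **Maximal coupling** [15, Proposition 4.7]. One can draw $Z\sim p$ and $\hat Z\sim q$ jointly so that $\Pr(Z\ne\hat Z)=d$. To do so, put mass $\min\{p(z),q(z)\}$ on each pair $(z,z)$ and match the remaining mass arbitrarily.

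### B.2 Coupling the two runs

*Proof.* Write $\theta=\theta^{\rm test}$ and fix $\pi\in\Pi$. We generate a run $(s_t,a_t,b_t)$ of $\pi$ with type $\theta$ together with a run $(\hat s_t,\hat a_t,\hat b_t)$ of $\pi$ with type $\hat\theta$. Start from $s_1=\hat s_1\sim\mathcal D_0$, and make each of the three draws in (1) for both runs at once, using a maximal coupling. Given all earlier draws, each variable has the distribution that (1) prescribes, so each run has the correct law.

Suppose that $s_t=\hat s_t$. Then $a_t=\hat a_t$, so the next states can differ only if $b_t\ne\hat b_t$. By (3) and Pinsker's inequality, this has probability at most $\sqrt{\beta\epsilon/2}$. Even then, by (4), the next states differ with probability at most $\mathcal I_x/2$. A union bound over the step at which the runs first separate gives

$$
\Pr(s_t\ne\hat s_t)\le(t-1)\,\delta,\qquad\text{where }\ \delta=\sqrt{\frac{\beta\epsilon}{2}}\cdot\frac{\mathcal I_x}{2}=\frac{\mathcal I_x\sqrt{2\beta\epsilon}}{4}. \tag{6}
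$$

The two rewards at step $t$ differ by at most $\epsilon\alpha r_{\max}$ if $s_t=\hat s_t$, by (2), and by at most $r_{\max}$ otherwise. Thus $G(\pi):=J_\theta(\pi)-J_{\hat\theta}(\pi)$ satisfies

$$
|G(\pi)|\le r_{\max}\sum_{t\ge1}\gamma^{t-1}\big(\epsilon\alpha+(t-1)\delta\big)=\Delta_R+\frac\gamma4\Delta_T
$$

for every $\pi\in\Pi$. Since $J_{\hat\theta}(\pi^*_\theta)\le J_{\hat\theta}(\pi^*_{\hat\theta})$, we conclude that

$$
L\le G(\pi^*_\theta)-G(\pi^*_{\hat\theta})\le2\Delta_R+\frac\gamma2\Delta_T. \qquad\blacksquare
$$

## C Proof of Corollary 3

*Proof.* The condition in (i) is a rearrangement of $2\Delta_R+\frac\gamma2\Delta_T\le\Delta_R+\Delta_T$, so Theorem 2 gives (5). The condition holds whenever

$$
2\alpha^2(1-\gamma)^2\,\epsilon\le(2-\gamma)^2\beta\,\mathcal I_x^2,
$$

which proves the claim about small $\epsilon$.

For (ii), keep the notation of Appendix B and let $c$ be the midpoint of the interval. Adding and subtracting $R_\theta(\hat s_t,\hat a_t)$ gives

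$$
\big|R_\theta(s_t,a_t)-R_{\hat\theta}(\hat s_t,\hat a_t)-c\big|\le r_{\max}\mathbf 1\{s_t\ne\hat s_t\}+\tfrac12\epsilon\alpha r_{\max}.
$$

Taking expectations, using (6) and summing with weights $\gamma^{t-1}$, we get

$$
\Big|G(\pi)-\frac{c}{1-\gamma}\Big|\le\frac12\Delta_R+\frac\gamma4\Delta_T
$$

for every $\pi\in\Pi$. The constant cancels in $G(\pi^*_\theta)-G(\pi^*_{\hat\theta})$. Hence $L\le\Delta_R+\frac\gamma2\Delta_T$, which implies (5). $\blacksquare$

## D Proof of Theorem 4

*Proof.* We adapt the two-state coordination game that [1] uses for its Theorem 1. For small $h>0$, set $r_{\max}=1$ and

$$
\Theta=[-h^2,h],\qquad\theta^{\rm test}=h,\qquad\hat\theta=-h^2,\qquad\epsilon=h+h^2,\qquad\alpha=\frac{2\lambda h}{(1-\gamma)\sqrt{1-h^2}}.
$$

The instance is as follows:

- The states are *gold*, where the run starts, and *end*, which is absorbing and has reward $0$.
- Both agents have actions $\pm1$. In each state, a user of type $\theta$ plays $b$ with probability $(1+\theta b)/2$.
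- In *gold*, the run stays put if $a=b$. If $a\ne b$, it moves to *end* with probability $h$ and otherwise stays.
- The reward in *gold* is $1-\alpha(h-\theta a)$, which lies in $(0,1]$ for small $h$.

*Smoothness.* Condition (2) is immediate, and $\mathcal I_x=2h$. As a function of $\theta$, the divergence in (3) and its first derivative vanish at $\theta=\theta'$. Its second derivative is $1/(1-\theta^2)\le1/(1-h^2)$. By Taylor's theorem, the divergence is at most $(\theta-\theta')^2/(2(1-h^2))$. Since $\Theta$ has diameter $\epsilon$, condition (3) holds with $\beta=\epsilon/(2(1-h^2))$. Therefore

$$
\Delta_T=\frac{2h\epsilon}{(1-\gamma)^2\sqrt{1-h^2}},\qquad\Delta_R=\frac{\alpha\epsilon}{1-\gamma}=\lambda\Delta_T.
$$

*Loss.* Let $\pi$ have mean action $m\in[-1,1]$ in *gold*. Each step there earns $1-\alpha(h-\theta m)$ in expectation and leads to *end* with probability $h(1-\theta m)/2$. Summing a geometric series gives

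$$
J_\theta(\pi)=\frac{1-\alpha(h-\theta m)}{1-\gamma+\gamma h(1-\theta m)/2}.
$$

This is strictly increasing in $\theta m$. So every best response to $\theta^{\rm test}$ has $m=1$, and every best response to $\hat\theta$ has $m=-1$. With $D_\pm=1-\gamma+\gamma h(1\pm h)/2$, we obtain

$$
L=\frac1{D_-}-\frac{1-2\alpha h}{D_+}=\frac{2\alpha h}{D_+}+\frac{\gamma h^2}{D_+D_-}.
$$

As $h\to0$, we have $D_\pm\to1-\gamma$ and $\epsilon/h\to1$. The first summand divided by $\Delta_R$ thus tends to $2$, and the second divided by $\Delta_T$ tends to $\gamma/2$. Hence $L/\Delta_T\to2\lambda+\gamma/2$. $\blacksquare$
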